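\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Conditions for the Generalized R\'{e}nyi Divergence\\ to Be a R\'{e}nyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deformed exponential $\varphi$ and a weight $u_0$, subject to a known existence condition, define a generalized R\'{e}nyi divergence of each order in $(0,1)$. We ask when it is the ordinary R\'{e}nyi divergence of some statistical model. For a non-atomic underlying measure, this happens if, and only if, $\varphi$ is, on the interval where it is positive, the Laplace exponent of a L\'{e}vy process that either has no positive jumps or is upward skip-free on a lattice matched to a constant $u_0$. It happens up to a scale factor and an arbitrarily small relative error if, and only if, $\varphi''$ is a Laplace transform on that interval. For the counting measure on the natural numbers and constant $u_0$, it happens only when the divergence is an integer multiple of the ordinary one.
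\end{abstract}

\section{Introduction}

The divergence introduced by R\'{e}nyi \cite{Renyi} owes its place in information theory to the questions that it answers. For probability measures $P$ and $Q$, and $\alpha\in(0,1)$, we write it as
\[
\D^{(\alpha)}(P\parallel Q)=-\frac{\log H_\alpha(P,Q)}{\alpha(1-\alpha)},
\qquad H_\alpha(P,Q)=\int (dP)^{\alpha}(dQ)^{1-\alpha}.
\]
Chernoff \cite{Chernoff} showed that $\sup_\alpha[-\log H_\alpha(P,Q)]$ is the best exponential rate at which the total error of a test between $P$ and $Q$ can decay. The limit of $\D^{(\alpha)}$ as $\alpha\uparrow1$ is the Kullback--Leibler divergence, which is the exponent in Stein's lemma. Further interpretations are surveyed in \cite{Erven}.

In generalized statistical physics the exponential function is replaced by a deformed one, such as those of Tsallis \cite{Tsallis} and Kaniadakis \cite{Kaniadakis}; the general notion is due to Naudts \cite{Naudts}. The resulting families of distributions carry a dually flat geometry \cite{AOM}, and have nonparametric versions \cite{Newton,VC}. In this setting, de Souza, Vigelis and Cavalcante \cite{Souza} proposed a generalization $\D^{(\alpha)}_\varphi$ of R\'{e}nyi divergence. Vigelis, de Andrade and Cavalcante found conditions for its existence \cite{VAC}, and studied the partition inequality, joint convexity and Pinsker's inequality for a related divergence of order one \cite{VAC2}. The definition of $\D^{(\alpha)}_\varphi$ comes from a formal analogy, and these works leave open whether it measures the difficulty of any statistical problem.

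We put the question as follows. Can one attach to each density $p$ a probability measure $P_p$, on any sample space, so that $\D^{(\alpha)}_\varphi(p\parallel q)$ is the ordinary R\'{e}nyi divergence between $P_p$ and $P_q$? If so, the classical interpretations pass to $\D^{(\alpha)}_\varphi$ without change. Under the existence condition of \cite{VAC}, we obtain these answers.

\begin{itemize}
\item If the underlying measure is non-atomic, such a model exists for exactly two classes of pairs $(\varphi,u_0)$, where $u_0$ is the weight in the definition below (Theorem~\ref{thm:exact}). They correspond to the two ways in which a L\'{e}vy process can reach a level without jumping over it. No smoothness of $\varphi$ is assumed. The answer is the same if only the order $1/2$ has to be matched, or if the measures may be chosen anew for each pair $p,q$.
\item In the non-atomic case, if a scale factor and an arbitrarily small relative error are allowed, the condition is that $\varphi''$ be a Laplace transform on the interval where $\varphi>0$ (Theorem~\ref{thm:approx}). The generalized divergence then gives the Chernoff exponent per unit of cost of a sequential experiment (Proposition~\ref{prop:chernoff}).
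\item For the counting measure on $\mathbb{N}$ and constant $u_0$, a model exists only if $\varphi$ is an exponential function wherever $\varphi\le1$ (Theorem~\ref{thm:atomic}).
\end{itemize}

For instance, the Tsallis exponentials of index in $[0,1/2]$ always admit a model, and those of index in $(1/2,1)$ admit none on any space with two disjoint sets of positive measure. On a non-atomic space, the Kaniadakis exponentials other than $\exp$ do not admit even an approximate model.

Several ingredients are known. In an exponential family, the R\'{e}nyi divergence is a Jensen gap of the cumulant function \cite{NB}, and Banerjee et al.\ \cite{Banerjee} used exponential convexity to recognize the Bregman divergences that come from such families. Our construction rests on the idea of Wald's identity \cite{Wald}. That stopping without overshoot produces new exponential families is familiar from sequential analysis \cite{KS} and from the reciprocity of Letac and Mora \cite{LM}. The link between Jensen gaps and infinite divisibility, used at the end of Lemma~\ref{lem:levy}, is classical \cite{BCR}; see \cite{ABB,BH} for its use with divergences. The excluded Tsallis indices correspond to the known gap in the Tweedie scale, described in \cite{Letac}. Lemma~\ref{lem:coeff} and the last step of Theorem~\ref{thm:atomic} extract positive Taylor coefficients in the spirit of Loewner and Horn \cite{Horn}. We know of no earlier identification of $\D^{(\alpha)}_\varphi$ with the divergence of a stopped process. The main work lies in the converse results, which rule out every other model.

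We now fix the notation. Throughout, $(T,\Sigma,\mu)$ is a non-zero $\sigma$-finite measure space, and $\Pm$ is the set of strictly positive probability densities with respect to $\mu$. A function $\varphi\colon\R\to[0,\infty)$ is a \textit{deformed exponential} if it is convex and has limits $0$ at $-\infty$ and $\infty$ at $\infty$. Put $a_\varphi=\inf\{u:\varphi(u)>0\}$ and $I_\varphi=(a_\varphi,\infty)$. Then $\varphi$ maps $I_\varphi$ increasingly onto $(0,\infty)$, with inverse $\varphi^{-1}$. We fix a measurable $u_0\colon T\to(0,\infty)$, and \textit{always assume} the existence condition of \cite{VAC}: for every measurable $c\colon T\to\R$,
\begin{equation}\label{eq:u0}
\int_T\varphi(c)d\mu<\infty\quad\Longrightarrow\quad\int_T\varphi(c+\lambda u_0)d\mu<\infty\ \text{ for all }\lambda>0.
\end{equation}
For $p,q\in\Pm$ and $\alpha\in(0,1)$, there is then a unique $\kappa(\alpha)=\kappa(\alpha;p,q)\ge0$ with
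\begin{equation}\label{eq:kappa}
\int_T\varphi\bigl(\alpha\varphi^{-1}(p)+(1-\alpha)\varphi^{-1}(q)+\kappa(\alpha)u_0\bigr)d\mu=1,
\end{equation}
and the generalized R\'{e}nyi divergence is
\[
\D^{(\alpha)}_\varphi(p\parallel q)=\frac{\kappa(\alpha;p,q)}{\alpha(1-\alpha)}.
\]
The choice $\varphi=\exp$, $u_0=1$ gives back the ordinary divergence.

\section{Representation Conditions}

By a \textit{model} we mean any family $\{P_p:p\in\Pm\}$ of probability measures on a common measurable space. We consider the identity
\begin{equation}\label{eq:rep}
\D^{(\alpha)}(P_p\parallel P_q)=\D^{(\alpha)}_\varphi(p\parallel q)
\end{equation}
in three senses, the first of which implies the other two.
\begin{itemize}
\item[(R1)] Some model satisfies \eqref{eq:rep} for all $p,q\in\Pm$ and all $\alpha\in(0,1)$.
\item[(R2)] Some model satisfies \eqref{eq:rep} for all $p,q\in\Pm$ and $\alpha=1/2$.
\item[(R3)] For each pair $p,q\in\Pm$ there are two probability measures, both allowed to depend on the pair, that satisfy \eqref{eq:rep} for all $\alpha\in(0,1)$.
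\end{itemize}

We say that $\varphi$ is of \textit{L\'{e}vy type} if, for some positive measure $\Pi$ on $\R$, possibly zero,
\[
\varphi''(u)=\int_\R e^{su}\,\Pi(ds),\qquad u\in I_\varphi.
\]
The restriction of $\varphi$ to $I_\varphi$ then extends holomorphically to $\re z>a_\varphi$, and
\begin{equation}\label{eq:LK}
\varphi(u+z)-\varphi(u)=z\varphi'(u)+\int_\R\frac{e^{sz}-1-sz}{s^2}\,e^{su}\,\Pi(ds).
\end{equation}
Quotients of this kind are defined at $s=0$ by continuity. For each $u\in I_\varphi$, expression \eqref{eq:LK} is the Laplace exponent of a L\'{e}vy process. We put
\[
b_\varphi=\inf\{b\ge0:\Pi((b,\infty))=0\},\qquad B=b_\varphi\cdot\operatorname{ess\,sup}u_0,
\]
with $0\cdot\infty=0$. The two classes mentioned in the introduction are the following.
\begin{itemize}
\item[(S1)] $\varphi$ is of L\'{e}vy type and $\Pi((0,\infty))=0$.
\item[(S2)] $u_0$ is a.e.\ constant and, for some integer $n\ge1$,
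\[
\varphi(u)=\sum_{k=-\infty}^{1}\pi_k\,e^{ku/(nu_0)},\qquad u\in I_\varphi,
\]
where $\pi_1>0$, $\pi_0\in\R$, and $\pi_k\ge0$ for $k<0$.
\end{itemize}
In case (S1) we have $B=0$. In case (S2), $\varphi$ is of L\'{e}vy type and $B=1/n$.

The next result constructs models on an arbitrary measure space. Informally, the points of $T$ emit independent L\'{e}vy noises, exponentially tilted by $\varphi^{-1}(p)$. The output is charged at the price $u_0$, and we observe it until a budget $N$ has been spent.

\begin{prop}\label{prop:model}
Let $\varphi$ be of L\'{e}vy type, with $B<\infty$. For every $N>0$ there is a model $\{P^N_p\}$, consisting of mutually equivalent measures, such that
\begin{equation}\label{eq:sandwich}
N\,\D^{(\alpha)}_\varphi(p\parallel q)\le\D^{(\alpha)}(P^N_p\parallel P^N_q)\le(N+B)\,\D^{(\alpha)}_\varphi(p\parallel q)
\end{equation}
for all $p,q\in\Pm$ and $\alpha\in(0,1)$. Under \textup{(S1)} or \textup{(S2)}, the model with $N=1$ satisfies \textup{(R1)}.
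\end{prop}

\begin{proof}
Fix $p_0\in\Pm$ and let $c=\varphi^{-1}(p_0)$. Let $V$ be the set of measurable $f$ with $c+f>a_\varphi$ and $\int_T\varphi(c+f)d\mu<\infty$. Write $\Lambda(f)=\int_T[\varphi(c+f)-\varphi(c)]d\mu$, also for complex $f$ when the integral exists. Put
\[
e_z(x)=\frac{e^{zx}-1-z(e^x-1)}{x^2},\qquad\text{so that}\quad e_{1/2}(x)=-\frac{(e^{x/2}-1)^2}{2x^2}.
\]
For $0\le\re z\le1$ we have $|e_z|\le A_z|e_{1/2}|$ on $\R$, with $A_z$ locally bounded in $z$. For these $z$ and for $f\in V$,
\[
\varphi(c+zf)-(1-z)\varphi(c)-z\varphi(c+f)=\int_\R e_z(sf)f^2e^{sc}\,\Pi(ds),
\]
because both sides vanish at $z=0,1$ and have the same second derivative. At $z=1/2$ the left side is $\mu$-integrable. Hence it has an integrable majorant, locally uniformly in $z$, and
\begin{equation}\label{eq:Lambda}
\Lambda(zf)=z\Lambda(f)+\int_\R e_z\,d\Xi_f,
\end{equation}
where $\Xi_f$ is the image of $f^2e^{sc}\,\Pi(ds)d\mu$ under the map $sf$. For $z=iy$, this is a L\'{e}vy--Khintchine formula. Its L\'{e}vy measure is $x^{-2}\Xi_f(dx)$ on $x\ne0$, and integrates $(e^{x/2}-1)^2$.

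The square root of the modulus of a characteristic exponent is subadditive \cite{BCR}. Applying this to $y\mapsto\varphi(c+iy)-\varphi(c)$, we see that $\Lambda(if)$ is defined on the linear span of $V$ and is continuous on its finite-dimensional subspaces. It is conditionally positive definite, being an integral of such functions. By the theorems of Schoenberg, Bochner and Kolmogorov, some probability space, with measure $\mathbb{P}$, carries processes $X^f$, $f\in\operatorname{span}V$, which are linear in $f$, jointly have stationary independent increments, and satisfy $\E\exp(iX^f_t)=e^{t\Lambda(if)}$. We take c\`{a}dl\`{a}g versions and the usual augmentation of the joint filtration. For $f\in V$, the L\'{e}vy measure integrates $e^x$ at $+\infty$, so \eqref{eq:Lambda} and \cite[Theorem 25.17]{Sato} give
\[
\E\exp(X^f_t)=e^{t\Lambda(f)}.
\]

For $p\in\Pm$, let $f_p=\varphi^{-1}(p)-c$. Since $\Lambda(f_p)=0$, the process $M^p=\exp(X^{f_p})$ is a positive martingale of mean one. By \eqref{eq:u0}, $f_p+\lambda u_0\in V$ for $\lambda\ge0$. Define
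\[
C=X^{u_0},\qquad\tau=\inf\{t:C_t\ge N\}.
\]
Under $M^p_k\cdot\mathbb{P}$, the variable $C_k$ is a sum of $k$ independent variables with moment generating function $\exp\Lambda(f_p+\lambda u_0)$, $\lambda\ge0$. Their mean is $\int_Tu_0\varphi'(\varphi^{-1}(p))d\mu\in(0,\infty)$. The law of large numbers yields
\[
\E[M^p_k;\tau>k]\le\E[M^p_k;C_k<N]\to0.
\]
Taking $p=p_0$ shows that $\tau<\infty$ a.s. Optional stopping at $\min(\tau,k)$ then gives $\E M^p_\tau=1$ for every $p$. We set $P^N_p=M^p_\tau\cdot\mathbb{P}$.

Let $r\in\Pm$ be the integrand in \eqref{eq:kappa}. Then $f_r=\alpha f_p+(1-\alpha)f_q+\kappa(\alpha)u_0$, and therefore
\begin{equation}\label{eq:wald}
H_\alpha(P^N_p,P^N_q)=\E\bigl[(M^p_\tau)^\alpha(M^q_\tau)^{1-\alpha}\bigr]=\int e^{-\kappa(\alpha)C_\tau}\,dP^N_r.
\end{equation}
The jumps of $C$ are at most $B$, since $\Xi_{u_0}$ is carried by $(-\infty,B]$. Thus $N\le C_\tau\le N+B$, which proves \eqref{eq:sandwich} and settles case (S1). In case (S2), the holomorphic extension of $\varphi$ has period $2\pi inu_0$. So $\Lambda(2\pi inu_0)=0$, and $C$ takes values in $\frac1n\mathbb{Z}$. As its jumps are at most $1/n$, we get $C_\tau=1$ when $N=1$.
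\end{proof}

When $C_\tau=1$, the density $p=\varphi(c+f-\psi u_0)$ corresponds to $dP_p/dP_{p_0}=\exp(X^f_\tau-\psi)$. The deformed family thus becomes an ordinary exponential family with the same normalizing constant $\psi$. When there is an overshoot, the divergence still has an operational meaning.

\begin{prop}\label{prop:chernoff}
Under the assumptions of Proposition~\ref{prop:model}, let $\mathrm{err}_N$ be the least sum of the two error probabilities of a test between $P^N_p$ and $P^N_q$. Then
\[
\lim_{N\to\infty}-\frac1N\log\mathrm{err}_N=\max_{0<\alpha<1}\alpha(1-\alpha)\D^{(\alpha)}_\varphi(p\parallel q).
\]
\end{prop}

\begin{proof}
The integral in \eqref{eq:kappa} is a finite convex function of $(\alpha,\kappa)$. At the points where \eqref{eq:kappa} holds, it is differentiable, with positive derivative in $\kappa$. Hence $\kappa(\cdot)$ is concave and differentiable. By \eqref{eq:sandwich} and the equivalence of the measures, it tends to $0$ at both endpoints. So it has a maximizer $\alpha$, and $\kappa'(\alpha)=0$.

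Let $\ell_N=\log(dP^N_p/dP^N_q)$, and let $R_N$ be the probability measure proportional to $e^{\alpha\ell_N}P^N_q$. By \eqref{eq:sandwich},
\[
\frac1N\log\int e^{\theta\ell_N}dR_N\to\kappa(\alpha)-\kappa(\alpha+\theta),
\]
and the limit is $o(\theta)$ as $\theta\to0$. Markov's inequality shows that $\ell_N/N\to0$ in $R_N$-probability. Finally,
\[
\mathrm{err}_N=H_\alpha(P^N_p,P^N_q)\int\min\bigl(e^{(1-\alpha)\ell_N},e^{-\alpha\ell_N}\bigr)dR_N=e^{-N\kappa(\alpha)+o(N)}.\qedhere
\]
\end{proof}

For the converse results we use the normalizing function of \cite{VC}. If $\int_T\varphi(h)d\mu<\infty$, then by \eqref{eq:u0} there is a unique real $\psi(h)$ such that $p_h=\varphi(h-\psi(h)u_0)$ has integral one. We call $h$ \textit{admissible} if $p_h>0$ a.e. If $h_0$ and $h_1$ are admissible, so is $h_\alpha=\alpha h_1+(1-\alpha)h_0$, and
\begin{equation}\label{eq:jensen}
\kappa(\alpha;p_{h_1},p_{h_0})=\alpha\psi(h_1)+(1-\alpha)\psi(h_0)-\psi(h_\alpha).
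\end{equation}
In particular, $\psi(h_\alpha)$ is convex in $\alpha$.

A function $Z$ on an open interval is \textit{exponentially convex} if $Z(\lambda)=\int e^{\lambda s}\nu(ds)$ for a positive measure $\nu$. We shall use the uniqueness theorem for Laplace transforms and two other classical facts \cite{Widder,BCR}.
\begin{itemize}
\item \textit{Bernstein--Widder.} A continuous $Z$ is exponentially convex if, and only if, the kernel $Z((\lambda+\lambda')/2)$ is positive semidefinite. So the property passes to continuous pointwise limits.
\item \textit{Hamburger.} Let $Z$ be holomorphic for $|\lambda|<\delta$ and real for real $\lambda$. Then $Z$ is exponentially convex on $(-\delta,\delta)$ if, and only if, $[Q(\partial)^2Z](0)\ge0$ for every real polynomial $Q$. Here $\partial=d/d\lambda$.
\end{itemize}

\begin{lem}\label{lem:E}
Each of \textup{(R2)} and \textup{(R3)} implies the condition
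\begin{itemize}
\item[\textup{(E)}] for all admissible $h_0,h_1$, the function $\alpha\mapsto e^{\psi(h_\alpha)}$ is exponentially convex on $(0,1)$.
\end{itemize}
\end{lem}

\begin{proof}
The function $\alpha\mapsto H_\alpha(P,Q)$ is always exponentially convex, so (R3) implies (E) by \eqref{eq:jensen}. Under (R2), denote by $P_\alpha$ the measure attached to $p_{h_\alpha}$. Then \eqref{eq:jensen} gives
\[
e^{\psi(h_{(\alpha+\beta)/2})}=e^{\psi(h_\alpha)/2}\,e^{\psi(h_\beta)/2}\int\sqrt{dP_\alpha\,dP_\beta},
\]
and this kernel is positive semidefinite.
\end{proof}

\subsection{Non-atomic case}

In this subsection $\mu$ is non-atomic. Our main result says that Proposition~\ref{prop:model} covers every pair $(\varphi,u_0)$ that admits a model.

\begin{thm}\label{thm:exact}
Let $\mu$ be non-atomic, and let $\varphi$ and $u_0$ satisfy \eqref{eq:u0}. Then \textup{(R1)}, \textup{(R2)} and \textup{(R3)} are equivalent, and they hold if, and only if, \textup{(S1)} or \textup{(S2)} holds.
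\end{thm}

The approximate version reads as follows.

\begin{thm}\label{thm:approx}
Under the same assumptions, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\varphi$ is of L\'{e}vy type.
\item[\textup{(ii)}] For every $\varepsilon>0$ there are $N>0$ and a model such that
\[
N\,\D^{(\alpha)}_\varphi(p\parallel q)\le\D^{(\alpha)}(P_p\parallel P_q)\le(1+\varepsilon)N\,\D^{(\alpha)}_\varphi(p\parallel q)
\]
for all $p,q\in\Pm$ and $\alpha\in(0,1)$.
\item[\textup{(iii)}] Statement \textup{(ii)} holds for the single order $\alpha=1/2$.
\end{itemize}
Moreover, \textup{(i)} implies $B<\infty$.
\end{thm}

The proofs need three lemmas. The first one provides a base point, which stays fixed in the rest of the subsection.

\begin{lem}\label{lem:base}
There are a measurable $c$ and $\eta>0$ such that $c-2\eta u_0>a_\varphi$ and the function
\[
\Phi(v)=\int_T\varphi(c+vu_0)d\mu
\]
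is differentiable at $0$, with $\Phi(0)=1$ and $\Phi'(0)>0$.
\end{lem}

\begin{proof}
Take $p_0\in\Pm$ and $c_*=\varphi^{-1}(p_0/2)$. The convex function $v\mapsto\int_T\varphi(c_*+vu_0)d\mu$ has points of differentiability $0<v_1<v_2$ at which it is less than and greater than $1$, respectively. Since $\mu$ is non-atomic, for some set $A$ the function $c=c_*+(v_1\chi_A+v_2\chi_{T\setminus A})u_0$ gives $\Phi(0)=1$. If a sum of two convex functions is differentiable at a point, both are. Applying this to the integrals over $A$ and $T\setminus A$, we see that $\Phi'(0)$ exists. It is positive because $\Phi$ is convex and tends to $0$ at $-\infty$. Take $\eta=v_1/2$.
\end{proof}

\begin{lem}\label{lem:levy}
If \textup{(E)} holds, or if statement \textup{(iii)} of Theorem~\ref{thm:approx} holds, then $\varphi$ is of L\'{e}vy type.
\end{lem}

\begin{proof}
Choose sets $A_k$ with $0<\mu_k=\mu(A_k)\to0$, inside a fixed set on which $|c|$ and $u_0$ are bounded. For $u\in I_\varphi$ let $h^u_k=u\chi_{A_k}+c\chi_{T\setminus A_k}$. Then
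\[
\int_T\varphi(h^u_k+vu_0)d\mu=\Phi(v)+\int_{A_k}[\varphi(u+vu_0)-\varphi(c+vu_0)]d\mu.
\]
The last term is $O(\mu_k)$ for $|v|\le1$, so $\psi(h^u_k)=O(\mu_k)$. Hence $h^u_k$ is admissible for large $k$, and
\[
\Phi'(0)\,\psi(h^u_k)=\mu_k\varphi(u)-\int_{A_k}\varphi(c)d\mu+o(\mu_k).
\]
Let $\kappa_k(u,w)$ be the value of $\kappa(1/2)$ for the densities given by $h^u_k$ and $h^w_k$. By \eqref{eq:jensen},
\[
\frac{\Phi'(0)}{\mu_k}\,\kappa_k(u,w)\to J(u,w):=\frac{\varphi(u)+\varphi(w)}2-\varphi\Bigl(\frac{u+w}2\Bigr).
\]

Take finitely many $w_i\in I_\varphi$, and real $\xi_i$ with $\sum\xi_i=0$. The functions $h^u_k$ lie on a line, so under (E) the matrix $\exp(-\kappa_k(w_i,w_j))$ is positive semidefinite for large $k$. Expanding to first order in $\mu_k$ gives $\sum\xi_i\xi_jJ(w_i,w_j)\le0$. Under (iii), the matrix $\exp(-N\theta_{ijk}\kappa_k(w_i,w_j))$ is positive semidefinite for some $\theta_{ijk}\in[1,1+\varepsilon]$. This gives
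\[
\sum\xi_i\xi_jJ(w_i,w_j)\le\varepsilon\sum|\xi_i\xi_j|J(w_i,w_j)
\]
for every $\varepsilon>0$. In both cases, $\sum\xi_i\xi_j\varphi((w_i+w_j)/2)\ge0$.

Apply the last inequality to the points $w_i\pm\rho$ with weights $\pm\zeta_i$, where the $\zeta_i$ are arbitrary. It shows that
\[
\rho^{-2}[\varphi(u+\rho)-2\varphi(u)+\varphi(u-\rho)]
\]
is exponentially convex for $u>a_\varphi+\rho$. These functions are non-negative and convex, and converge to $\varphi''$ as distributions when $\rho\downarrow0$. They are therefore locally uniformly bounded, and a subsequence converges locally uniformly on $I_\varphi$. The limit is exponentially convex and equals $\varphi''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By Proposition~\ref{prop:model} and Lemma~\ref{lem:levy}, it remains to show that (i) implies $B<\infty$. According to \cite[Proposition 4]{VAC}, condition \eqref{eq:u0} on a non-atomic space provides $\gamma\in(0,1)$ such that, at almost every point of $T$, we have $\gamma\varphi(u)\le\varphi(u-u_0)$ for all large $u$. Hence $\varphi(u+ku_0)\le\gamma^{-k}\varphi(u)$ for large $u$ and all $k\ge1$. If $0<s<b_\varphi$, then $\varphi(u)$ grows at least as fast as $e^{su}$. So $su_0\le\log(1/\gamma)$ a.e., and $B\le\log(1/\gamma)$.
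\end{proof}

To prove Theorem~\ref{thm:exact} we must exclude all positive jumps other than those in (S2). Assume from now on that (E) holds and (S1) fails. Then $\varphi$ is of L\'{e}vy type and $0<B<\infty$. Let $\Xi$ be the image of $u_0^2e^{sc}\,\Pi(ds)d\mu$ under the map $su_0$. Tonelli's theorem, applied to the second differences of $\Phi$, gives
\[
\Phi''(v)=\int_\R e^{sv}\,\Xi(ds),\qquad v>-2\eta.
\]
Thus $\Xi$ is finite, the largest point of its support is $B$, and $\Phi$ extends holomorphically to $\re v>-2\eta$. As $w\to\infty$, the normalized measures $e^{sw}\Xi(ds)$ concentrate at $B$. With l'H\^{o}pital's rule, we obtain
\begin{equation}\label{eq:growth}
\Phi(w)=O(e^{Bw}),\qquad\frac{\Phi(w)}w\to\infty,\qquad\frac{\Phi(w+v)}{\Phi(w)}\to e^{Bv}\quad(v\in\R).
\end{equation}

Decrease $\eta$ so that the simple zero $v=0$ is the only zero of $\Phi-1$ in $|v|\le\eta$. Let $g$ be a real random variable with $|g|\le1$, and consider the equation
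\begin{equation}\label{eq:root}
\E\,\Phi(v+\lambda g)+xe^{Bv}=1.
\end{equation}
By Rouch\'{e}'s theorem, there is $0<\delta<\min(1,\eta)$, \textit{independent of $g$}, such that \eqref{eq:root} has exactly one root $v$ in $|v|<\eta$ whenever $|\lambda|,|x|<\delta$. The root is holomorphic in $(\lambda,x)$, and real for real arguments. We write
\[
K(\lambda,x)=e^{-v}=\sum_{k=0}^\infty K_k(\lambda)x^k.
\]
The term $xe^{Bv}$ represents a very high peak of a density, placed on a very small set. Letting the peak vary much faster than the rest of the density allows us to separate the coefficients $K_k$.

\begin{lem}\label{lem:coeff}
Every $K_k$ is exponentially convex on $(-\delta,\delta)$.
\end{lem}

\begin{proof}
Fix $R>0$ and $0<x<\delta$, and take $\lambda_0\in(0,\delta)$ with $xe^{R\lambda_0}<\delta$. We first show that $K(\lambda,xe^{R\lambda})$ is exponentially convex on $(-\lambda_0,\lambda_0)$. Let $g_l\to g$ be simple random variables with $|g_l|\le1$. By \eqref{eq:growth}, the functions
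\[
F_l(\lambda,v)=\Bigl(1-\frac x{\Phi(l)}\Bigr)\E\,\Phi(v+\lambda g_l)+\frac x{\Phi(l)}\,\Phi\Bigl(l+v+\frac{R\lambda}B\Bigr)
\]
converge on $\R^2$ to $F(\lambda,v)=\E\,\Phi(v+\lambda g)+xe^{R\lambda+Bv}$. Each $F_l$ is a finite convex combination $\sum_j\theta_j\Phi(w_j+\lambda y_j+v)$. By Lyapunov's convexity theorem, there is a partition $\{T_j\}$ of $T$ with
\[
\int_{T_j}\varphi(c+wu_0)d\mu=\theta_j\Phi(w)
\]
for all $j$ and all $w$ in any prescribed finite set. Put $h_{l,\lambda}=c+u_0\sum_j(w_j+\lambda y_j)\chi_{T_j}$. We can thus arrange that $\int_T\varphi(h_{l,\lambda}+vu_0)d\mu=F_l(\lambda,v)$ at the first $l$ points of an enumeration of $\mathbb{Q}^2$. These integrals are convex in $(\lambda,v)$ and converge to $F$ on a dense set, hence everywhere. Since $F$ is strictly increasing in $v$,
\[
e^{\psi(h_{l,\lambda})}\to K(\lambda,xe^{R\lambda}),\qquad|\lambda|\le\lambda_0.
\]
For large $l$ we have $|\psi(h_{l,\pm\lambda_0})|<\eta$, and $h_{l,\pm\lambda_0}$ are admissible because $c-2\eta u_0>a_\varphi$. The claim follows from (E).

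Consequently, for every real polynomial $S$,
\begin{equation}\label{eq:hankel}
\sum_{j=0}^\infty x^j\,[S(\partial+jR)^2K_j](0)\ge0.
\end{equation}
Fix $k$ and a real polynomial $Q$ of degree $d$. Let $L=2d+1$, take an integer $M$ with $2M>2d+kL$, and choose
\[
x=R^{-L},\qquad S(y)=Q(y-kR)\prod_{i=0}^{k-1}\Bigl(\frac yR-i\Bigr)^M.
\]
Divide \eqref{eq:hankel} by $x^k$ and let $R\to\infty$.

For $j<k$, the coefficients of $S(y+jR)$ are $O(R^{d-M})$, so the $j$th term is $O(R^{2d-2M+kL})$. For $j>k$, they are $O(R^dj^{d+kM})$, while the derivatives of $K_j$ that occur are $O((2/\delta)^j)$ by Cauchy's estimates. These terms have sum $O(R^{2d-L})$. Both contributions tend to zero, and the term $j=k$ tends to $(k!)^{2M}[Q(\partial)^2K_k](0)$. This number is therefore non-negative, and Hamburger's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Proposition~\ref{prop:model} and Lemma~\ref{lem:E}, it suffices to derive (S2) from the assumptions in force: (E) holds and (S1) fails.

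By Lemma~\ref{lem:coeff}, $K$ extends holomorphically to $|\re\lambda|<\delta$, $|x|<\delta$, and
\[
|K(\lambda,x)|\le K(\re\lambda,|x|)<e^\eta.
\]
Every branch of $v=-\log K$ thus has $\re v>-\eta$. It follows that \eqref{eq:root} persists along any path in this domain that starts at the origin and avoids the zeros of $K$.

Let $g_0$ have density $1-|s|$ on $[-1,1]$. Its characteristic function $\omega(y)=(2\sin(y/2)/y)^2$ takes values in $[0,1]$ and vanishes at infinity. For real $y$, the analogue of \eqref{eq:LK} for $\Phi$ gives
\begin{equation}\label{eq:Psi}
\Psi_y(v):=\E\,\Phi(v+iyg_0)=\Phi(v)-\int_\R e^{sv}\,\frac{1-\omega(sy)}{s^2}\,\Xi(ds).
\end{equation}
For real $v>-2\eta$ we have $\Psi_y(v)\le\Phi(v)$ and $\Psi_y''(v)=\int e^{sv}\omega(sy)\Xi(ds)\ge0$.

Let $g$ be $0$ with probability $\varepsilon\in[0,1)$, and distributed as $g_0$ otherwise. As $g$ is symmetric, $K$ is even in $\lambda$, so $K(iy,x)$ is real for real $y$ and $x$. Along a path of such points that starts at the origin and on which $K>0$, we have
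\begin{equation}\label{eq:real}
\varepsilon\Phi(v)+(1-\varepsilon)\Psi_y(v)+xe^{Bv}=1,\qquad v=-\log K(iy,x)>-\eta.
\end{equation}
Put $m=\int s^{-2}\Xi(ds)\in(0,\infty]$, with $m=\infty$ if $\Xi$ has an atom at $0$. If $m<\infty$, there is a real $\beta$ such that
\begin{equation}\label{eq:drift}
\Psi_y(v)=1-m+\beta v+\int_\R e^{sv}\omega(sy)s^{-2}\,\Xi(ds)
\end{equation}
for all $y$. This includes $\Psi_0=\Phi$.

\textit{Step}~1. \textit{If $m<\infty$, then $\beta\le0$.} Suppose that $\beta>0$, take $\varepsilon=0$, and let $v_*=m/\beta$. For $x=0$, equations \eqref{eq:real} and \eqref{eq:drift} give $v\le v_*$, so $K(iy,0)$ never reaches zero. As $y\to\infty$, we have $\Psi_y(v)\to1+\beta(v-v_*)$ locally uniformly in $\re v>-2\eta$. Hence $-\log K(iy,0)\to v_*$. By Rouch\'{e}'s theorem, $-\log K(iy,x)$ converges, uniformly for small complex $x$, to the root near $v_*$ of
\[
\beta(v-v_*)+xe^{Bv}=0.
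\]
The Lagrange inversion formula, applied to this equation, yields
\[
\lim_{y\to\infty}K_k(iy)=e^{-v_*}\,\frac{(1-kB)^{k-1}}{k!}\Bigl(\frac{e^{Bv_*}}\beta\Bigr)^k.
\]
The limit is negative for even $k>1/B$. But $K_k(iy)$ is the Fourier transform of a finite positive measure, and its averages over long symmetric intervals tend to the mass of that measure at $0$. This is a contradiction.

\textit{Step}~2. \textit{There are $\varepsilon\in(0,1)$ and $Y>0$ such that $\Theta=\varepsilon\Phi+(1-\varepsilon)\Psi_Y$ satisfies}
\begin{equation}\label{eq:small}
(\Theta(v)-1)e^{-Bv}\le\delta/2,\qquad v>-\eta.
\end{equation}
For $v\le0$ this is clear, since $\Theta\le\Phi\le1$. By \eqref{eq:growth}, we can fix $\varepsilon$ with $\varepsilon\Phi(v)e^{-Bv}\le\delta/4$ for $v\ge0$. It remains to obtain $(\Psi_Y(v)-1)e^{-Bv}\le\delta/4$ for $v\ge0$.

The function $\Phi_1(v)=\Phi(v)-\int_{s>B/2}e^{sv}s^{-2}\Xi(ds)$ is $O(e^{Bv/2})$, as one sees from its second derivative. By \eqref{eq:Psi},
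\[
\Psi_y(v)\le\Phi_1(v)+e^{Bv}\int_{s>B/2}\omega(sy)s^{-2}\,\Xi(ds),\qquad v\ge0.
\]
So there is $\bar v>0$ such that the bound holds for $v\ge\bar v$ and all large $y$. Now fix $v\ge0$ and let $y\to\infty$. If $m=\infty$, then $\Psi_y(v)\to-\infty$ by Fatou's lemma. If $m<\infty$, then $\Psi_y(v)\to1-m+\beta v<1$ by Step~1. For large $y$, therefore, $\Psi_y\le1$ at $0$ and at $\bar v$, and by convexity on $[0,\bar v]$.

\textit{Step}~3. \textit{With this choice, $K(iY,\cdot)$ has a zero in $(-\delta,0)$.} First, $K(iy,0)>0$ for $0\le y\le Y$. Otherwise $v\to\infty$ in \eqref{eq:real} as $y$ approaches the first zero. This is impossible, because $\Phi(v)/v\to\infty$ and $\Psi_y(v)\ge\Psi_y(0)+\Psi_y'(0)v$, with coefficients bounded for $y\le Y$. If $K(iY,\cdot)$ had no zero in $(-\delta,0)$, then \eqref{eq:real} would hold at $y=Y$, $x=-3\delta/4$, contrary to \eqref{eq:small}.

\textit{Step}~4. \textit{The zero determines a lattice.} Let $x_0$ be the largest zero of $K(iY,\cdot)$ in $(-\delta,0)$, and let $n$ be its order. The function $K(iY,x)^{1/n}$, which is positive on $(x_0,0]$, extends holomorphically near $x_0$, with positive derivative at $x_0$. Its inverse is a convergent series $x=\sum_{j\ge0}a_jK^{j/n}$, with $a_1>0$. By \eqref{eq:real}, for all large $v$,
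\begin{equation}\label{eq:series}
\Theta(v)=1-\sum_{j=0}^\infty a_je^{(B-j/n)v}.
\end{equation}
Differentiate twice and use the uniqueness of Laplace transforms. The positive measure $[\varepsilon+(1-\varepsilon)\omega(sY)]\Xi(ds)$ is carried by the points $B-j/n$, and has mass $-a_j(B-j/n)^2$ at each of them. Since $a_1>0$, we must have $B=1/n$. As $\varepsilon>0$, it follows that $\Xi$ is carried by $\{k/n:k\in\mathbb{Z},\ k\le1,\ k\ne0\}$. In particular $m<\infty$, and comparing \eqref{eq:series} with \eqref{eq:drift} gives $\beta=0$.

\textit{Step}~5. \textit{Return to $\varphi$.} By the definition of $\Xi$, for $\Pi$-almost every $s>0$ we have $su_0=1/n$ a.e. Since $\Pi((0,\infty))>0$, the function $u_0$ is a.e.\ constant. Then $\Pi$ is carried by the points $k/(nu_0)$ with $k\le1$, $k\ne0$. Integrating twice, we find that $\varphi$ has the form in (S2), up to an added term $\beta_0u$. Finally,
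\begin{align*}
0=\beta&=\Phi'(0)-\int_\R s^{-1}\Xi(ds)\\
&=\int_Tu_0\Bigl[\varphi'(c)-\int_\R s^{-1}e^{sc}\,\Pi(ds)\Bigr]d\mu=\int_Tu_0\beta_0\,d\mu,
\end{align*}
where all integrals converge absolutely. Hence $\beta_0=0$, and (S2) holds.
\end{proof}

\begin{example}
We apply the two theorems to some familiar functions, with $\mu$ non-atomic and any $u_0$ satisfying \eqref{eq:u0}.

(a) The Tsallis exponential of index $\mathsf{q}\in[0,1)$ is $\varphi(u)=[1+u/\gamma]_+^\gamma$, where $\gamma=1/(1-\mathsf{q})$. On $I_\varphi$, its second derivative is a multiple of $(u+\gamma)^{\gamma-2}$. For $\mathsf{q}\le1/2$ this is completely monotone, so (S1) holds. The noise in Proposition~\ref{prop:model} is Gaussian for $\mathsf{q}=1/2$, and tilted $\gamma$-stable for $0<\mathsf{q}<1/2$. For $1/2<\mathsf{q}<1$, the function $\varphi''$ is not log-convex, so $\varphi$ is not of L\'{e}vy type.

(b) Suppose that $\varphi>0$ on $\R$. Then (S1) is impossible: $\varphi''$ would be non-negative, non-increasing and integrable at $-\infty$, hence zero. In (S2), the limit at $-\infty$ forces $\pi_k=0$ for $k\le0$. So exponential functions are the only strictly positive $\varphi$ that admit an exact model. The same argument shows that a strictly positive $\varphi$ of L\'{e}vy type has $b_\varphi>0$, and so grows at least exponentially. The Kaniadakis exponentials other than $\exp$, and Newton's function \cite{Newton} with $\varphi^{-1}(x)=x-1+\log x$, are strictly positive and grow polynomially. They fail Theorem~\ref{thm:approx}(iii).

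(c) The function $e^u+e^{2u}$ is of L\'{e}vy type, but admits no exact model.
\end{example}

\subsection{Purely atomic case}

We turn to the counting measure on $T=\mathbb{N}$. Sets of small measure are no longer available, and the divergence depends only on the values of $\varphi$ that do not exceed $1$. For constant $u_0$, no genuine deformation admits a model.

\begin{thm}\label{thm:atomic}
Let $\mu$ be the counting measure on $\mathbb{N}$, and let $\varphi$ and a constant $u_0$ satisfy \eqref{eq:u0}. Then \textup{(R1)}, \textup{(R2)} and \textup{(R3)} are equivalent, and they hold if, and only if, there are $\pi_1>0$ and an integer $n\ge1$ such that
\begin{equation}\label{eq:exp}
\varphi(u)=\pi_1e^{u/(nu_0)}\qquad\text{for all }u\le\varphi^{-1}(1).
\end{equation}
In this case $\D^{(\alpha)}_\varphi=n\D^{(\alpha)}$.
\end{thm}

We begin with some reductions. Condition \eqref{eq:u0} forces $a_\varphi=-\infty$, since otherwise it fails for $c\equiv a_\varphi$. Replacing $\varphi(u)$ by $\varphi(u_0u+\varphi^{-1}(1))$ and $u_0$ by $1$ does not change $\kappa$. So we take $u_0=1$ and $\varphi(0)=1$. We assume (E) in the two lemmas below.

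For a finite vector $h$, define $\psi(h)$ by $\sum_i\varphi(h_i-\psi(h))=1$. We can complete $h$ to a sequence by fixed coordinates whose total contribution is arbitrarily small. In the limit, (E) shows that $e^\psi$ is exponentially convex on every line in $\R^k$. The function $\psi$ is non-decreasing and $1$-Lipschitz in each coordinate. So, in each coordinate, $e^\psi$ is the Laplace transform of a measure on $[0,1]$.

\begin{lem}\label{lem:regular}
The function $\varphi$ is real analytic on $(-\infty,0)$, and there is $b\in[0,1]$ such that $\varphi(u+v)/\varphi(u)\to e^{bv}$ as $u\to-\infty$, for every $v\in\R$.
\end{lem}

\begin{proof}
On $\R^3$ we have $|\partial_i^ke^\psi|\le e^\psi$ for all $i$ and $k$. A separately analytic function whose unmixed derivatives satisfy locally uniform bounds $A^{k+1}k!$ is jointly analytic \cite{Browder}. Hence $\psi$ is analytic on $\R^3$. Write $\psi_i=\partial_i\psi$. At a point with $\psi(h)=0$, one-sided differentiation in $h_1$ of the equation defining $\psi$ gives
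\[
\varphi'_\pm(h_1)(1-\psi_1)=\psi_1\,[\varphi'_\mp(h_2)+\varphi'_\mp(h_3)].
\]
It follows that $0<\psi_1<1$ and $\varphi'_+(h_1)\le\varphi'_-(h_1)$. Every $h_1<0$ occurs in such a point, so $\varphi$ is differentiable on $(-\infty,0)$. Consequently $\varphi'(h_1)=\varphi'(h_2)\psi_1/\psi_2$ on the surface $\psi=0$. On this surface, for fixed $h_2$, the coordinate $h_3$ is analytic in $h_1$. Thus $\varphi'$ is analytic on $(-\infty,0)$.

Next, write $e^{\psi(\lambda,0)}=\int_{[0,1]}e^{s\lambda}\nu(ds)$. As $\lambda\to-\infty$, the number $\psi=\psi(\lambda,0)$ is positive and tends to $0$. Hence $e^\psi-1=W(\lambda):=\int_{(0,1]}e^{s\lambda}\nu(ds)$, and
\[
\varphi(\lambda-\psi)=1-\varphi(-\psi)\sim\varphi'_-(0)W(\lambda).
\]
Since $\log W$ is $1$-Lipschitz, $\varphi(u)\sim\varphi'_-(0)W(u)$ as $u\to-\infty$. The second assertion follows, with $b$ the infimum of the support of the restriction of $\nu$ to $(0,1]$.
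\end{proof}

By Lemma~\ref{lem:regular}, for $x>0$ and real $\lambda,\theta,v$,
\begin{equation}\label{eq:dust}
l\,\varphi\bigl(\varphi^{-1}(x/l)+\lambda\theta+v\bigr)\to xe^{b(v+\lambda\theta)}\qquad(l\to\infty).
\end{equation}
The left side is the contribution of $l$ equal coordinates. So we may add such limiting terms to the left side of an equation $\sum_i\varphi(h_i+\lambda f_i+v)=1$. If the new equation has a root $v$ for every real $\lambda$, then $e^{-v}$ is still exponentially convex in $\lambda$.

\begin{lem}\label{lem:bpos}
We have $b>0$.
\end{lem}

\begin{proof}
Suppose that $b=0$. For $0<y<1$, define $Z(\lambda,y)=e^{-v}$ by
\begin{equation}\label{eq:wave}
\varphi(v+\lambda)+\varphi(v-\lambda)=y.
\end{equation}
Use \eqref{eq:dust} with $x=1-y$. Since $v$ is even and $1$-Lipschitz in $\lambda$, the function $Z(\cdot,y)$ is the Laplace transform of a symmetric measure on $[-1,1]$. It is even, non-constant, and entire of exponential type, so it has a complex zero.

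By Lemma~\ref{lem:regular}, $Z=\sum_jc_j(y)\lambda^j$ is jointly analytic near each point $(0,y_0)$. On a complex disc about $y_0$ we thus have $|c_j|\le A^{j+1}$, and on its real diameter $|c_j|\le A/j!$, for some $A\ge1$. The two-constants theorem gives $|c_j|\le A^{j+1}(j!)^{-1/2}$ on a smaller disc. Hence $Z$ is holomorphic on $\mathbb{C}\times U$, for a connected complex neighborhood $U$ of $(0,1)$.

The left side of \eqref{eq:wave} satisfies $y_{\lambda\lambda}=y_{vv}$. In terms of $v=v(\lambda,y)$, this reads
\begin{equation}\label{eq:pde}
\mathcal{L}[v]:=v_{\lambda\lambda}v_y^2-2v_{\lambda y}v_\lambda v_y+v_{yy}v_\lambda^2=v_{yy}.
\end{equation}
The derivatives of $v=-\log Z$ are meromorphic, so \eqref{eq:pde} holds on $\mathbb{C}\times U$. By the Weierstrass preparation theorem, there is a zero of $Z$ with real $y$ near which $Z=F^r$, where $r\ge1$ and $F=(\lambda-\zeta(y))G$. Here $\zeta$ and $G$ are holomorphic, and $G$ does not vanish. Near this zero,
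\[
\mathcal{L}[v]=-r^3F^{-3}\mathcal{L}[F],\qquad v_{yy}=O(F^{-2}).
\]
So $\mathcal{L}[F]$ vanishes on the curve $F=0$, where it equals $-G^3\zeta''$. Therefore $\zeta$ is affine. By analytic continuation, $Z(\zeta(y),y)=0$ for all $y\in(0,1)$, and these zeros remain bounded as $y\downarrow0$.

On the other hand, $Z(\lambda,y)/Z(0,y)$ is the moment generating function of a symmetric law on $[-1,1]$ with variance $\varphi''(u)/\varphi'(u)$, where $u=\varphi^{-1}(y/2)$. If $\varphi''\ge\varepsilon\varphi'$ near $-\infty$ for some $\varepsilon>0$, then $\varphi'\ge\varepsilon\varphi$ there, contrary to $b=0$. So the variance tends to zero along a sequence $y\downarrow0$. Along it, $Z(\cdot,y)/Z(0,y)\to1$ uniformly on bounded subsets of $\mathbb{C}$. This contradicts the existence of bounded zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atomic}]
If \eqref{eq:exp} holds, then $\kappa(\alpha)=-n\log\sum_ip_i^\alpha q_i^{1-\alpha}$, and the model $P_p=p^{\otimes n}$ satisfies (R1).

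Conversely, by Lemma~\ref{lem:E} we may assume (E), with the normalizations made above. By Lemma~\ref{lem:bpos}, $b>0$. For an integer $k\ge1$ and $x>0$, define $G_k(x)=e^{-v}$ by
\[
k\varphi(v)+xe^{bv}=1.
\]
This function is analytic on $(0,\infty)$. By \eqref{eq:dust}, used with $\theta=0$ and $\theta=1/b$, the function $\lambda\mapsto G_k(x+e^\lambda)$ is exponentially convex. Near $-\infty$ it equals $\sum_jG_k^{(j)}(x)e^{j\lambda}/j!$, so all derivatives of $G_k$ are non-negative. By Bernstein's theorem on absolutely monotone functions \cite{Widder}, $G_k$ is an entire power series with non-negative coefficients. Since $G_k(x)\sim x^{1/b}$ as $x\to\infty$, the number $n=1/b$ is an integer, and $G_k$ is a monic polynomial of degree $n$.

Put $z=e^{-v/n}$ and $f(z)=z\,\varphi(-n\log z)$. For large real $z$, the definition of $G_k$ becomes
\begin{equation}\label{eq:poly}
G_k\bigl(z-kf(z)\bigr)=z^n.
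\end{equation}
For $k=1$, this says that $z-f(z)$ is the inverse of $G_1(x)^{1/n}=x+O(1)$. Hence $f$ extends to a bounded holomorphic function on some set $|z|>z_0$, and \eqref{eq:poly} holds on this set for every $k$.

Suppose that $f(z)=f_0+f_jz^{-j}+O(z^{-j-1})$, with $j\ge1$ and $f_j\ne0$. Let $\rho=k^{1/(j+1)}$ and $\widetilde G_k(w)=\rho^{-n}G_k(\rho w-kf_0)$. For any fixed $\xi\ne0$, taking $z=\rho\xi$ in \eqref{eq:poly} gives
\[
\widetilde G_k\bigl(\xi-f_j\xi^{-j}+o(1)\bigr)=\xi^n\qquad(k\to\infty).
\]
By interpolation at $n+1$ points, $\widetilde G_k$ converges to a monic polynomial $G$ of degree $n$ with $G(\xi-f_j\xi^{-j})=\xi^n$. This is absurd as $\xi\to0$. Thus $f$ is constant, and $\varphi(v)=f_0e^{v/n}$ near $-\infty$. By Lemma~\ref{lem:regular}, the identity holds for all $v\le0$.
\end{proof}

The constancy of $u_0$ cannot be dropped from Theorem~\ref{thm:atomic}. Every $\varphi$ satisfies \eqref{eq:u0} on $\mathbb{N}$ for some $u_0$ \cite[Proposition 11]{VAC}, and then (S1) provides a model. On a fixed finite set, there are models even for functions that are not of L\'{e}vy type.

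\begin{example}
Let $T$ have $k\ge2$ points, with the counting measure and $u_0=1$. Put $\varphi(u)=0$ for $u\le0$, and
\[
\varphi(u)=\frac uk+\log\Bigl(1-\frac1k+\frac{e^{-u}}k\Bigr),\qquad u>0.
\]
For $u>0$, this is the cumulant function of $1/k-\xi$, where $\xi$ is a Bernoulli variable with mean $1/k$. Its second derivative is strictly log-concave, so $\varphi$ is not of L\'{e}vy type. Let $S^1,\dots,S^k$ be independent random walks with these steps, tilted by $c_1,\dots,c_k$, and put $X^f=\sum_if_iS^i$. The stopping argument of Proposition~\ref{prop:model} applies in discrete time. The walk $C=\sum_iS^i$ has integer steps not exceeding $1$. So $C_\tau=1$ for $N=1$, and \eqref{eq:wald} gives (R1).
\end{example}

Our last result shows that the exclusion of the Tsallis indices in $(1/2,1)$ does not depend on the measure space.

\begin{prop}
Assume \eqref{eq:u0}, and suppose that $T$ contains two disjoint sets of positive measure. If $a_\varphi>-\infty$ and $\varphi(a_\varphi+u)=o(u^2)$ as $u\downarrow0$, then \textup{(R1)}, \textup{(R2)} and \textup{(R3)} all fail.
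\end{prop}

\begin{proof}
Choose a set $A$ of finite positive measure on which $u_0$ is bounded, with $\mu(T\setminus A)>0$. Put $c=a_\varphi$ on $A$. On $T\setminus A$, take $c_*>a_\varphi$ with $\int_{T\setminus A}\varphi(c_*)d\mu=1/2$, and put $c=c_*+v_*u_0$, where $v_*>0$ is such that $\int_T\varphi(c)d\mu=1$. For $\lambda>0$, the number $\psi=\psi(c+\lambda u_0\chi_A)$ is positive, and
\[
1-\int_{T\setminus A}\varphi(c-\psi u_0)d\mu\le\int_A\varphi(a_\varphi+\lambda u_0)d\mu=o(\lambda^2).
\]
As a function of $\psi$, the left side is non-decreasing, vanishes at $0$, and has positive right derivative there. So $\psi=o(\lambda^2)$, and $c+\lambda u_0\chi_A$ is admissible for small $\lambda>0$. If (E) held, we could write $Z(\lambda):=e^\psi=\int e^{\lambda s}\nu(ds)$ for these $\lambda$, and
\[
\int e^{\lambda s}(e^{\lambda s}-1)^2\,\nu(ds)=Z(3\lambda)-2Z(2\lambda)+Z(\lambda)=o(\lambda^2).
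\]
By Fatou's lemma, $\nu$ would be concentrated at $0$. Then $Z\equiv1$, contrary to $\psi>0$. Lemma~\ref{lem:E} completes the proof.
\end{proof}

\section{Conclusions}

For non-atomic measures, and under the existence condition, we have determined when the generalized R\'{e}nyi divergence of orders in $(0,1)$ is the R\'{e}nyi divergence of a statistical model. In every such case, a model is obtained by observing a L\'{e}vy noise until a budget is spent. The deformed exponential is the exponent of the noise, and $u_0$ is its price. The existence condition bounds the overshoot of the budget, and an exact model exists only in the two cases where the overshoot vanishes. For the counting measure on $\mathbb{N}$ and constant $u_0$, only the integer multiples of the ordinary divergence admit a model.

We have not obtained a full classification for a fixed finite set, or for the counting measure on $\mathbb{N}$ with non-constant $u_0$. Deformed exponentials that take the value $+\infty$ were not considered.

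\end{document}
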